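# Nonparametric learning of smooth demand with limited price changes: a sharp threshold in a stochastic inventory system

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider joint pricing and inventory control with backlogs over a known horizon of \(T\) periods. The firm knows neither the arrival distribution nor the purchase probability as a function of price, and it may change its price at most \(m\) times. Chen and Chao (2019) treated parametric purchase probabilities and left the nonparametric case open. We assume that the purchase probability is Hölder smooth of order \(\beta>2\), or analytic, and that the profit has a unique, uniformly nondegenerate maximizer. We give an algorithm with regret \(O(\sqrt T+Te^{-c\tau^m})\). When the lowest price exceeds the unit backlog cost, we construct instances of this kind on which every policy has worst-case regret \(\Omega(\sqrt T+Te^{-C\tau^m})\), with the same \(\tau\). Hence \(\log\log T/\log\tau+O(1)\) price changes are necessary and sufficient for regret \(O(\sqrt T)\). The number \(\tau\) is an explicit function of the smoothness, and it equals the golden ratio in the analytic case. The algorithm need not know the true smoothness, and the lower bound allows randomization and data-dependent change times.

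**KEYWORDS**
Inventory control; nonparametric demand learning; limited price changes; minimax regret

## 1. Introduction

A retailer who does not know how customers respond to price must try several prices, and each change costs money and goodwill. Chen and Chao (2019) asked how much profit is lost in a backlog inventory system when the number of changes is capped. For a known parametric family of purchase probabilities, they found that a few changes go a long way. With \(m\) changes the regret is \(O(T^{1/(m+1)})\) for a well-separated one-parameter family, and \(k\) changes give \(O(\sqrt T)\) for an identifiable family with \(k\) parameters. Firms rarely know such a family, and the article closes by asking what the cap does in a nonparametric model.

We answer this question for smooth purchase probabilities and a unique, nondegenerate optimum. Concavity is not assumed. For each smoothness order \(\beta>2\) we identify a number \(\tau_\beta>1\) such that the minimax regret has the form

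\[
\sqrt T+T\exp\bigl(-\Theta(\tau_\beta^{\,m})\bigr),
\]

up to constant factors. The lower bound requires that the lowest price exceed the unit backlog cost and that the constants defining the class be generous enough. The result has three consequences.

1. **The required number of changes is determined up to an additive constant.** It is \(\log\log T/\log\tau_\beta+O(1)\). The coefficient of \(\log\log T\) is about \(3.56\) for \(\beta=3\) and \(2.08\) for analytic responses.
2. **The transition is abrupt.** For each \(\epsilon>0\), the regret falls from \(\Omega(T^{1-\epsilon})\) to \(O(\sqrt T)\) within a bounded number of price changes. In the well-separated parametric model the first changes do the most for the regret exponent. Here the last few do almost everything.
3. **Adaptation is free.** Given some smoothness bound of order above two, one algorithm attains the threshold for every higher order at once.

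At \(\beta=2\) the picture changes: \(\Theta(\log T)\) changes are necessary and sufficient for regret \(O(T^\gamma)\) with \(1/2<\gamma<1\). Our algorithms do not observe customers who leave without buying. The results also hold for lost sales with censored demand, if a lost sale costs only its revenue.

### 1.1. Comparisons with the literature

Limits on price changes are studied for parametric demand by Broder (2011), Chen and Chao (2019) and Chen, Chao and Wang (2020), and for finitely many demand curves by Cheung et al. (2017). Nonparametric pricing and inventory control without such limits is studied by Chen, Chao and Ahn (2019) and Chen, Wang and Zhou (2024), among others.

The closest work is Perakis and Singhvi (2024). For nonparametric pricing without inventory, they use second-order approximations and give conditions under which \(O(\log\log T)\) changes yield regret \(\tilde O(\sqrt T)\). Their assumptions differ from ours, and the last step of our algorithm shares their use of local parabolas. Our model contains pure pricing with binomial demand. For it we obtain regret without logarithmic factors, the exact coefficient of \(\log\log T\), and a lower bound that matches up to an additive constant. We are not aware of an earlier matching lower bound for smooth nonparametric demand.

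A count of order \(\log\log T\) also appears for finitely many actions (Perchet et al., 2016; Simchi-Levi and Xu, 2023; Simchi-Levi et al., 2019). There it comes from resolving near ties through noise. Our threshold has a different cause, since it persists when demand probabilities are observed exactly.

Our methods draw on numerical analysis. Locating an extremum by successive interpolation is classical (Jarratt, 1967; Brent, 1973). For integer \(\beta\), the number \(\tau_\beta\) is the convergence order that Tamir (1976) found for interpolation at \(\beta\) points. Those results concern particular methods with exact function values. For root finding, Brent et al. (1973) bound the order of general iterations, and Novak et al. (1995) prove doubly logarithmic lower bounds under Gaussian priors. We borrow from this line of work the use of Gaussian priors and of perturbations that vanish at the sampled points. Our main additions are a potential function that bounds the order of every policy by \(\tau_\beta\), and an analysis of interpolation at all past prices that tolerates noise and unknown smoothness.

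### 1.2. Structure of this article

Section 2 gives the model. Section 3 presents the algorithms and regret bounds. Section 4 tabulates the thresholds, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model formulation

We use the system of Chen and Chao (2019), without its parametric assumption. In period \(t=1,\dots,T\) the firm has inventory \(x_t\), with \(x_1=0\). It chooses a price \(p_t\in\mathcal P=[p^l,p^h]\) and an order-up-to level \(y_t\ge x_t\) from a set \(\mathcal Y=\{y^l,\dots,y^h\}\) of consecutive nonnegative integers. We take \(p^l>0\) and choose the monetary unit so that \(p^h-p^l=1\).

The numbers of potential customers \(D_t\) are independent, with a common distribution \(w\) on \(\{0,\dots,d^u\}\), where \(d^u\ge1\). Each customer buys with probability \(r(p_t)\), where \(r:\mathcal P\to[0,1]\) is nonincreasing. Given \(D_t\), the demand \(S_t\) is therefore binomial. Shortages are backlogged, so \(x_{t+1}=y_t-S_t\). With holding cost \(h>0\) and backlog cost \(b\ge0\), the profit in a period is

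\[
\pi(p,y,S)=pS-h(y-S)^+-b(S-y)^+ .
\]

Its expectation has the form \(G(p,y)=F(p,r(p),y)\), where \(F(p,\rho,y)\) is a polynomial in \((p,\rho)\) whose coefficients are bounded uniformly in \(w\). Pure pricing is the case \(\mathcal Y=\{0\}\), \(b=0\).

A clairvoyant uses a maximizer \((p^*,y^*)\) of \(G\) in every period. The regret of a policy \(\phi\) is

\[
R^\phi(T)=\sum_{t=1}^T \mathbb E\bigl[G(p^*,y^*)-G(p_t,y_t)\bigr].
\]

A policy knows \(T\) and the primitives \(\mathcal P,\mathcal Y,d^u,h,b\). It observes past demands and may randomize. It may have \(p_{t+1}\ne p_t\) in at most \(m\) periods, which it can choose adaptively.

**Smoothness.** For \(2\le\beta<\infty\), write \(\beta=\ell+\alpha\) with \(\ell\) an integer and \(0<\alpha\le1\). The class \(\Sigma(\beta,L)\) consists of the functions on \(\mathcal P\) with \(|f^{(j)}|\le L\) for \(0\le j\le\ell\) and

\[
|f^{(\ell)}(p)-f^{(\ell)}(p')|\le L|p-p'|^\alpha .
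\]

We use \(\beta=\infty\) for analytic functions: \(f\in\Sigma(\infty,L)\) if \(|f^{(j)}|\le L^{j+1}j!\) for all \(j\ge0\).

**Instances.** Let \(\mathcal I(\beta,L,\mu)\) be the set of pairs \((r,w)\) such that:

(i) \(r\in\Sigma(\beta,L)\);

(ii) at every price, demand is positive with probability at least \(\mu\);

(iii) \(p^*\in[p^l+\mu,p^h-\mu]\), and for all \((p,y)\),

\[
G(p^*,y^*)-G(p,y)\ge\mu\bigl((p-p^*)^2+\mathbf 1\{y\ne y^*\}\bigr). \tag{1}
\]

Condition (iii) is a quantitative, nondegenerate version of the unique interior maximizer assumed by Chen and Chao. It allows many local maxima. We write \(R^*(T,m)\) for the minimax regret over \(\mathcal I(\beta,L,\mu)\).

## 3. Learning algorithms and their regrets

### 3.1. Customer response of smoothness above two

For \(2<\beta\le\infty\), let \(\theta_j=\min\{1,(\beta-j+1)^+\}\). Define \(\tau=\tau_\beta\) as the unique solution \(\tau>1\) of

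\[
\sum_{j\ge2}\theta_j\,\tau^{-j}=1. \tag{2}
\]

For finite \(\beta\) this reads \(\tau^{\ell+1}=\tau^{\ell-1}+\dots+\tau+\alpha\). For \(\beta=\infty\) it reads \(\tau^2=\tau+1\).

A *stage* is a block of periods with a single price \(p\). The *estimate* of \(G(p,y)\) from a stage is the average of \(\pi(p,y,S_t)\) over that stage. The algorithm has two inputs, \(\alpha_0\in(0,1]\) and \(\delta>0\). Put

\[
N=\lceil T^{0.45}\rceil,\qquad \zeta=T^{-1/25},\qquad \eta=\zeta^2,\qquad \Delta_*=T^{-1/(4+4\alpha_0)} .
\]

Let \(\Delta_1=\zeta\) and \(\Delta_{i+1}=\max\{\Delta_i^{1+\alpha_0/2},\Delta_*\}\). Let \(J\) be the first index with \(\Delta_J=\Delta_*\). It depends only on \(\alpha_0\).

#### Algorithm I

**Step 1: Screening.** Charge each of \(\lceil\delta^{-2}\rceil+1\) equally spaced prices spanning \(\mathcal P\) for \(N\) periods, ordering up to \(y^h\). Let \((\hat p,\hat y)\) have the highest estimated profit among these prices and all \(y\in\mathcal Y\). From now on set \(y_t=\max\{x_t,\hat y\}\), and estimate profits at level \(\hat y\).

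**Step 2: Interpolation.** Charge \(q_1=\hat p-5\delta\), \(q_2=\hat p+5\delta\) and \(q_3=\hat p\), each for \(N\) periods. For \(n=3,4,\dots\), do the following.

- Let \(s_n\) be the second smallest of the distances \(|q_n-q_i|\), \(i<n\). If \(s_n\le\zeta\), set \(v_1=q_n\) and go to Step 3.
- Let \(Q_n\) be the polynomial of degree below \(n\) through the estimates at \(q_1,\dots,q_n\). Let \(z\) maximize \(Q_n\) on \([q_n-s_n,q_n+s_n]\).
- Among the points at distance at least \(\eta\) from all of \(q_1,\dots,q_n\), let \(q_{n+1}\) be one nearest to \(z\). Charge it for \(N\) periods.

**Step 3: Refinement and exploitation.** For \(i=1,\dots,J\), charge \(v_i-\Delta_i\), \(v_i\) and \(v_i+\Delta_i\), each for \(\lceil\sqrt T/\Delta_i^2\rceil\) periods. Let \(v_{i+1}\) be the vertex of the parabola through the three estimates. Finally, charge \(v_{J+1}\) until period \(T\).

If stage \(m+1\) is reached, it is prolonged to period \(T\). If a prescribed price is undefined or lies outside \(\mathcal P\), the current stage is prolonged instead.

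Steps 1 and 3 use a bounded number of changes, so the count is decided in Step 2. Suppose that the prices tried there lie at distances \(d_1\le d_2\le\cdots\) from \(p^*\). Then the next price has error roughly \(\prod_{j\ge2}d_j^{\theta_j}\). Taking logarithms gives a linear recursion whose characteristic equation is (2).

**Theorem 1.** *Fix \(\alpha_0\in(0,1]\) and \(L_0,\mu>0\). There is a \(\delta>0\), depending only on these numbers and the primitives, with the following property. For every \(\beta\in[2+\alpha_0,\infty]\) and \(L>0\), there are \(c,C>0\) such that Algorithm I satisfies*

\[
R(T)\le C\sqrt T+CT\exp(-c\,\tau_\beta^{\,m})
\]

*for all \(T\ge3\), all \(m\ge0\), and all instances in \(\mathcal I(2+\alpha_0,L_0,\mu)\) with \(r\in\Sigma(\beta,L)\).*

One might hope to do better by placing prices symmetrically about the estimated optimum, so that the leading interpolation errors cancel. This can improve the next estimate, but it leaves a less useful data point for later stages. The next theorem shows that no such device improves \(\tau_\beta\).

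Call an instance \((r_0,w)\) *\(\beta\)-regular* if:

- \(r_0\in\Sigma(\beta,L)\) for some \(L\), with \(0<r_0<1\) and \(r_0'<0\) on \(\mathcal P\);
- \(\mathbb P(D_t\ge1)>0\);
- \(G\) has a unique maximizer, its price is interior, and \(G(\cdot,y^*)\) is strongly concave near that price.

**Theorem 2.** *Suppose that \(b<p^l\) and \(2<\beta\le\infty\). Then \(\beta\)-regular instances exist. For each such instance \((r_0,w)\) and each sup-norm neighborhood of \(r_0\), there are \(L,\mu,c,C>0\) with the following property. For all \(T\ge3\), all \(m\ge0\), and every policy \(\phi\) with at most \(m\) price changes, some \((r,w)\in\mathcal I(\beta,L,\mu)\) with \(r\) in that neighborhood has*

\[
R^\phi(T)\ge c\sqrt T+cT\exp(-C\,\tau_\beta^{\,m}).
\]

*This holds even if the policy knows \(w\) and observes every arrival and purchase decision.*

Every class \(\mathcal I(\beta,L,\mu)\) with \(\beta>2\) is contained in some \(\mathcal I(2+\alpha_0,L_0,\mu)\). Also, if \(m=\log_\tau\log T+j\), then \(\exp(-c\tau^m)=T^{-c\tau^j}\). The two theorems therefore give the main result.

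**Corollary.** *Suppose that \(b<p^l\) and \(2<\beta\le\infty\), with \(L\) sufficiently large and \(\mu\) sufficiently small. Write \(j=m-\log\log T/\log\tau_\beta\). Then there are \(c,C>0\) such that, for all \(T\ge3\) and \(m\ge0\),*

\[
c\bigl(\sqrt T+T^{1-C\tau_\beta^{\,j}}\bigr)\le R^*(T,m)\le C\bigl(\sqrt T+T^{1-c\tau_\beta^{\,j}}\bigr).
\]

*In particular, for every fixed \(\gamma\in[1/2,1)\), the number of price changes necessary and sufficient for regret \(O(T^\gamma)\) is*

\[
\frac{\log\log T}{\log\tau_\beta}+O(1).
\]

### 3.2. Customer response of smoothness two

As \(\beta\) decreases to \(2\), the root \(\tau_\beta\) tends to \(1\). At \(\beta=2\), a standard shrinking grid already uses the right order of price changes. Let \(K\) be a large integer and let \(v_0\) be the midpoint of \(\mathcal P\).

#### Algorithm II

In round \(i=0,1,\dots\), charge each of \(K+1\) equally spaced prices spanning \([v_i-2^{-i},v_i+2^{-i}]\cap\mathcal P\) for \(\lceil K16^i\log T\rceil\) periods. Let \(v_{i+1}\) be the price with the highest estimated profit. Round 0 orders up to \(y^h\) and selects \(\hat y\) together with \(v_1\). Later rounds use \(y_t=\max\{x_t,\hat y\}\) and estimate profits at \(\hat y\). Stage \(m+1\), if reached, lasts until period \(T\).

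**Theorem 3.** *Let \(\beta=2\), \(T\ge3\) and \(m\ge0\). For \(K\) large enough, depending only on the class, Algorithm II has regret at most \(C\sqrt{T\log T}+CTe^{-cm}\) on \(\mathcal I(2,L,\mu)\). If \(b<p^l\), \(L\) is sufficiently large and \(\mu\) is sufficiently small, then*

\[
R^*(T,m)\ge c\sqrt T+cTe^{-Cm}.
\]

### 3.3. Lost sales and censored demand

Suppose instead that unmet demand is lost, so that \(x_{t+1}=(y_t-S_t)^+\). The firm observes only \(\min\{S_t,y_t\}\), and there is no penalty beyond the lost revenue:

\[
\pi(p,y,S)=p\min\{S,y\}-h(y-S)^+ .
\]

**Theorem 4.** *In this model, Theorems 1 to 3 and the Corollary hold with the condition \(b<p^l\) replaced by \(y^h\ge1\).*

## 4. A numerical illustration

Table 1 lists solutions of (2). The last row shows how much the leading term of the threshold grows when the horizon is squared.

**Table 1.** Thresholds for several orders of smoothness.

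| \(\beta\) | 2.1 | 2.5 | 3 | 4 | 5 | analytic |
|---|---|---|---|---|---|---|
| \(\tau_\beta\) | 1.047 | 1.191 | 1.325 | 1.466 | 1.534 | 1.618 |
| \(1/\log\tau_\beta\) | 21.9 | 5.71 | 3.56 | 2.62 | 2.34 | 2.08 |
| \(\log2/\log\tau_\beta\) | 15.2 | 3.96 | 2.46 | 1.81 | 1.62 | 1.44 |

Most of the benefit of smoothness is gained between two and four derivatives. These are asymptotic quantities, and we report no simulations. The additive constants from our proofs are large and have not been optimized.

## 5. Conclusion

For smooth nonparametric demand with a nondegenerate optimum, under the conditions of the Corollary, the number of price changes needed for optimal regret is \(\log\log T/\log\tau_\beta+O(1)\). No fixed number of changes gives sublinear worst-case regret, even for analytic demand. Randomization and adaptive timing can save only a bounded number of changes relative to polynomial interpolation.

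Our bounds do not determine the regret exponent inside the bounded transition window. They also leave open several products, nearly tied optima, and censored demand with an additional lost-sales penalty.

## Appendix

The positive constants \(c,C\) may change from line to line. They never depend on \(T\), \(m\), a stage index, or the policy.

Write \(g=G(\cdot,y^*)\). Since \(F\) is a polynomial with bounded coefficients, \(r\in\Sigma(\beta,L)\) implies \(g\in\Sigma(\beta,M)\), with \(M\) uniform over the class. Let \(M_0\) be the corresponding constant for \((2+\alpha_0,L_0)\). By (1), \(g'(p^*)=0\), and \(g''(p^*)\le-2\mu\) when \(\beta>2\).

### A.1. An interpolation estimate

**Lemma 1.** *In the setting of Theorem 1, let \(\eta>0\) and \(\varepsilon\ge0\) be arbitrary. Let \(z_1,\dots,z_n\in\mathcal P\), \(n\ge3\), be at least \(\eta\) apart, numbered so that \(d_j=|z_j-p^*|\) is nondecreasing. Suppose that every set \(X\) of at least three of these points satisfies*

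\[
\operatorname{diam}X\ge\tfrac12\max_{z\in X}|z-p^*|. \tag{3}
\]

*Let \(Q\) be a polynomial of degree below \(n\) with \(|Q(z_j)-g(z_j)|\le\varepsilon\) for all \(j\). Then, with an absolute constant \(A\ge2\),*

\[
|Q'(p^*)|\le A^n\bigl(M_0d_2d_3^{\alpha_0}+\varepsilon/\eta\bigr), \tag{4}
\]

\[
|Q''(p)-g''(p^*)|\le A^n\bigl(M_0d_3^{\alpha_0}+\varepsilon/(\eta d_3)\bigr)\quad\text{if }|p-p^*|\le2d_3, \tag{5}
\]

\[
|Q'(p^*)|\le e^{Cn^2}\prod_{j=2}^n d_j^{\theta_j}+A^n\varepsilon/\eta . \tag{6}
\]

*Proof.* Let \(\omega_j(p)=\prod_{i\le j}(p-z_i)\). Newton's formula writes the interpolant of a function \(f\) as \(\sum_j f[z_1,\dots,z_j]\,\omega_{j-1}\), where brackets denote divided differences. For \(|p-p^*|\le2d_3\),

\[
|\omega_{j-1}'(p^*)|\le j\,d_2\cdots d_{j-1},\qquad |\omega_{j-1}''(p)|\le j^23^j\,d_3\cdots d_{j-1}. \tag{7}
\]

For a subset \(X\) of size \(j\), let \(d_1^X\le\dots\le d_j^X\) be its distances from \(p^*\). If \(j\ge3\), apply the divided-difference recursion to the two extreme points of \(X\). By (3),

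\[
|f[X]|\le\frac4{d_j^X}\max_{z\in X}\bigl|f[X\setminus\{z\}]\bigr|. \tag{8}
\]

Note also that deleting a point cannot decrease the \(i\)th smallest distance.

*Noise.* The errors \(\nu(z_j)=Q(z_j)-g(z_j)\) have first divided differences at most \(2\varepsilon/\eta\). Induction with (8) gives

\[
|\nu[X]|\le4^j(\varepsilon/\eta)/(d_3^X\cdots d_j^X)\qquad(j\ge2).
\]

By (7), the interpolant of \(\nu\) contributes at most \(A^n\varepsilon/\eta\) to \(|Q'(p^*)|\), and at most \(A^n\varepsilon/(\eta d_3)\) to \(|Q''(p)|\). By linearity we may now assume \(\varepsilon=0\).

*Terms of low order.* Suppose that \(\beta\) is finite and \(n\ge\ell+1\). Let \(f\) be \(g\) minus the first \(\ell+1\) Newton terms, and let \(I_j=\mathcal P\cap[p^*-d_j,p^*+d_j]\). By Rolle's theorem, \(f^{(j)}\) has a zero in \(I_{j+1}\) for each \(j\le\ell\). Hence

\[
\sup_{I_{\ell+1}}|f^{(\ell)}|\le M(2d_{\ell+1})^\alpha,\qquad \sup_{I_{j+1}}|f^{(j)}|\le2d_{j+1}\sup_{I_{j+2}}|f^{(j+1)}|\quad(j<\ell).
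\]

It follows that \(|f'(p^*)|\le2^\ell M\Pi\), where \(\Pi=d_2\cdots d_\ell\,d_{\ell+1}^\alpha\).

*Terms of high order.* If \(|X|=\ell+2\), the mean value theorem for divided differences and (3) give

\[
|g[X]|\le M(\operatorname{diam}X)^{\alpha-1}\le2M(d^X_{\ell+2})^{\alpha-1}.
\]

Induction with (8) then gives

\[
|g[X]|\le4^jM\,(d^X_{\ell+2})^{\alpha-1}\big/\bigl(d^X_{\ell+3}\cdots d^X_j\bigr)\qquad(j\ge\ell+2). \tag{9}
\]

By (7), the derivative of the \(j\)th Newton term at \(p^*\) is at most

\[
j4^jM\,d_2\cdots d_{\ell+1}\,d_{\ell+2}^\alpha/d_j\le j4^jM\Pi
\]

in absolute value. Summing, and using \(g'(p^*)=0\), we obtain \(|Q'(p^*)|\le A^nM\Pi\). This proves (6) in the present case. Taking \((\ell,\alpha,M)=(2,\alpha_0,M_0)\) proves (4).

For (5), make the same choice. The sum of the first three Newton terms has second derivative \(g''(\xi)\) for some \(\xi\in I_3\). This is within \(M_0d_3^{\alpha_0}\) of \(g''(p^*)\). By (7) and (9), each term with \(j\ge4\) contributes at most \(j^212^jM_0d_3d_4^{\alpha_0}/d_j\le j^212^jM_0d_3^{\alpha_0}\).

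It remains to prove (6) when \(n\le\ell\) or \(\beta=\infty\). The Rolle argument applied to \(g-Q\) gives

\[
|Q'(p^*)|\le2^n d_2\cdots d_n\sup|g^{(n)}|,
\]

and \(\sup|g^{(n)}|\le e^{Cn^2}\). ∎

### A.2. Proof of Theorem 1

**Choice of constants.** Put \(a_n=(n+k)^3\). Take \(k\ge1\) so large that, for all \(n\ge3\),

\[
8(1+M_0/\mu)\,A^n e^{-\alpha_0a_{n-2}}\le e^{a_{n-1}-a_{n+1}}\le1. \tag{10}
\]

This is possible because \(a_{n+1}-a_{n-1}\) is quadratic in \(n+k\). Choose \(\delta\) with \(6\delta\le\min\{\mu,e^{-a_3}\}\) and \(M_0\delta^2\le\mu\). We may assume that \(T\) is large, since bounded \(T\) is covered by enlarging \(C\). Until the last paragraph of the proof we ignore the limit \(m\).

**The good event.** Put \(\varepsilon=\zeta^5=T^{-1/5}\). Write the largest of the three estimation errors in round \(i\) of Step 3 as \(Z_i\Delta_iT^{-1/4}\), with \(Z_i=0\) if that round is not reached. Given the history before a stage, its demands are independent and identically distributed. Hoeffding's inequality therefore gives \(\mathbb P(Z_i>s)\le6e^{-cs^2}\). It also shows that an estimate from \(N\) periods has error above \(\varepsilon\) with probability at most \(2\exp(-cT^{0.05})\).

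With probability at least \(1-1/T\), all estimates in Steps 1 and 2 thus have error at most \(\varepsilon\), and all \(Z_i\le\log T\). The complementary event costs \(O(1)\) regret, so we work on this good event.

**Step 1.** Some grid price loses at most \(M_0\delta^4/8\) at level \(y^*\). Hence \((\hat p,\hat y)\) loses at most \(M_0\delta^4/8+2\varepsilon<\mu\delta^2\). By (1), \(\hat y=y^*\) and \(|\hat p-p^*|\le\delta\).

**Step 2: stability.** Let \(e_i=|q_i-p^*|\). Let \(d_1^{(n)}\le\dots\le d_n^{(n)}\) be \(e_1,\dots,e_n\) in increasing order, and abbreviate \(d_j^{(n)}\) to \(d_j\). Call \(n\ge3\) *ordinary* if \(s_n>\zeta\) and \(d_2\ge\zeta/2\). We show that if \(3,\dots,n-1\) are ordinary, then

\[
e_i\le\tfrac14d_2^{(i-1)}\quad(3\le i\le n),\qquad e_i\le\max\{e^{-a_i},\zeta/8\}\quad(i\le n). \tag{11}
\]

This holds for \(n=3\) by the choice of \(\delta\). Assume it for \(n\).

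In any set of three or more of these prices, the latest is at most a quarter as far from \(p^*\) as the farthest. This gives (3). Moreover, \(d_3=d_2^{(n-1)}\) and \(e_n\le d_3/4\), so

\[
\tfrac34d_3\le s_n\le\tfrac54d_3. \tag{12}
\]

The interval \([q_n-s_n,q_n+s_n]\) therefore contains \(p^*\) and lies within \(2d_3\) of it.

Suppose that \(s_n>\zeta\). Then \(d_3>\zeta/2\). Since \(d_3\le\max\{e_{n-2},e_{n-1},e_n\}\), (11) gives \(d_3\le e^{-a_{n-2}}\). By (10),

\[
A^nM_0d_3^{\alpha_0}\le\frac\mu8\,e^{a_{n-1}-a_{n+1}},\qquad A^n\le\frac1{8d_3}\le\frac1\zeta .
\]

In particular, \(A^n\varepsilon/\eta\le\eta\) and \(A^n\varepsilon/(\eta d_3)\le2\zeta\). By (5), \(Q_n''\le-\mu\) on the search interval. Its maximizer therefore satisfies \(|z-p^*|\le|Q_n'(p^*)|/\mu\).

Any three of the prices span at least \(d_3/2>6\eta\). Thus at most two lie within \(3\eta\) of \(z\), and \(|q_{n+1}-z|\le2\eta\). For large \(T\) we have \((2+1/\mu)\eta\le\zeta/16\). Now (4) and (6) give

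\[
e_{n+1}\le\frac{d_2}8\,e^{a_{n-1}-a_{n+1}}+\frac\zeta{16},\qquad e_{n+1}\le e^{Cn^2}\prod_{j=2}^nd_j^{\theta_j}+\frac\zeta{16}. \tag{13}
\]

If \(n\) is ordinary, then \(\zeta/2\le d_2\le e^{-a_{n-1}}\). The first inequality in (13) then proves (11) for \(n+1\).

Consider the first \(n\) that is not ordinary. If \(s_n\le\zeta\), Step 2 ends, and \(e_n\le\zeta/3\) by (12). Otherwise \(d_2<\zeta/2\), and (13) gives \(e_{n+1}\le\zeta/8\). Then \(s_{n+1}\le\zeta\), and Step 2 ends at \(n+1\). In both cases \(|v_1-p^*|\le\zeta\). All prices in Step 2 are within \(6\delta\le\mu\) of \(p^*\), so they are feasible.

**Step 2: speed.** Put \(\tilde a_n=c_0\tau^n+n^3/2\), with \(0<c_0\le1\). By (2), and since \(\theta_2=1\) and \(\theta_3\ge\alpha_0\),

\[
\sum_{j=2}^n\theta_j\tilde a_{n+1-j}\ge c_0\tau^{n+1}-\frac\tau{\tau-1}+\frac{1+\alpha_0}2(n-2)^3 .
\]

There is an \(n_0\ge3\), independent of \(c_0\), such that the right side exceeds \(\tilde a_{n+1}+Cn^2+\log2\) for all \(n\ge n_0\), with \(C\) as in (13). Fix \(c_0=\tau^{-n_0}/2\), so that \(\tilde a_i\le a_i\) for \(i\le n_0\).

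We claim that (11) holds with \(\tilde a_i\) in place of \(a_i\). This is clear up to \(n_0\). If it holds up to an ordinary \(n\ge n_0\), then \(\zeta/2\le d_j\le e^{-\tilde a_{n+1-j}}\) for \(2\le j\le n\). The second inequality in (13) then proves it for \(n+1\).

Consequently, every price in Step 2 satisfies

\[
e_n\le\max\{e^{-c_0\tau^n},\zeta\}. \tag{14}
\]

Each ordinary \(n\) also has \(\zeta/2\le d_2\le e^{-c_0\tau^{n-1}}\). Step 2 therefore has at most \(\log_\tau\log T+C\) stages.

**Step 3.** Suppose that \(|v_i-p^*|\le\Delta_i\), as is true for \(i=1\). Apply Lemma 1 to the three prices of round \(i\), with spacing \(\Delta_i\) and error \(Z_i\Delta_iT^{-1/4}\). Here \(\Delta_i\le d_3\le2\Delta_i\) and \(T^{-1/4}\le\Delta_i^{1+\alpha_0}\). For large \(T\), the fitted parabola has second derivative at most \(-\mu\), and

\[
|v_{i+1}-p^*|\le C(1+Z_i)\Delta_i^{1+\alpha_0}\le\Delta_i^{1+\alpha_0/2}\le\Delta_{i+1}.
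\]

For \(i=J\), the first inequality gives \(|v_{J+1}-p^*|\le C(1+Z_J)T^{-1/4}\).

**Regret.** Steps 1 and 2 last \(O(N\log\log T)=o(\sqrt T)\) periods. After Step 1, no order is placed while inventory exceeds \(\hat y\), and once inventory is at most \(\hat y\) it never exceeds \(\hat y\) again. By condition (ii), the expected number of periods after Step 1 with \(y_t\ne\hat y\) is at most \(y^h/\mu\).

Every other period loses at most \(M_0(p_t-p^*)^2/2\). Each of the \(J\) rounds thus costs \(O(\sqrt T)\). The final stage costs at most \(C\sqrt T\,\mathbb E(1+Z_J)^2=O(\sqrt T)\).

Now impose the limit \(m\). On the good event it matters only if \(m\le\log_\tau\log T+C\), in which case \(\zeta\le e^{-c\tau^m}\). If stage \(m+1\) belongs to Step 1, then \(m\) is bounded and the theorem is trivial. If it belongs to Step 2, its price is \(q_n\) with \(n\ge m-C\), and (14) applies. If it belongs to Step 3, its price is within \(2\zeta\) of \(p^*\). Prolonging this stage therefore adds at most \(CTe^{-c\tau^m}+O(1)\) to the regret. ∎

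### A.3. Proof of Theorem 2

**Existence of regular instances.** Let \(D_t\equiv1\), and let \(\bar p_0\) be the midpoint of \(\mathcal P\). Then \(G(p,0)=(p-b)r(p)\), and \(G(p,y)=(p+h)r(p)-hy\) for \(y\ge1\). Take

\[
r_0(p)=\frac{a\,(1-a'(p-\bar p_0)^2)}{p+k_0}, \tag{15}
\]

where \(k_0=h\) if \(y^l\ge1\), and \(k_0=-b\) if \(y^l=0\). For small \(a,a'>0\), this function is analytic, takes values in \((0,1)\), and has negative derivative. The level \(y^l\) is uniquely best at every price, and its profit is a strictly concave parabola. The instance is regular for every \(\beta\).

Now fix any \(\beta\)-regular instance. Denote its optimum by \((\bar p_0,y^*)\) and its profit at level \(y^*\) by \(g_0\). Let \(\mathcal U\) be the set of twice continuously differentiable \(u\in\Sigma(\beta,1)\) with \(|u|,|u'|,|u''|\le\bar\varepsilon\).

**Lemma 2.** *Let \(2\le\beta\le\infty\). For sufficiently small \(\bar\varepsilon>0\), there are \(L,\mu>0\) such that each \(u\in\mathcal U\) determines an instance \((r_u,w)\in\mathcal I(\beta,L,\mu)\) with optimal level \(y^*\) and \(g=g_0+u\). The value \(r_u(p)\) depends only on \((p,u(p))\), is uniformly bounded away from \(0\) and \(1\), and satisfies \(|r_u(p)-r_0(p)|\le C|u(p)|\).*

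*Proof.* For a binomial variable \(B(n,\rho)\),

\[
\partial_\rho\mathbb Ef(B(n,\rho))=n\,\mathbb E\bigl[f(B(n-1,\rho)+1)-f(B(n-1,\rho))\bigr]. \tag{16}
\]

Each extra unit of demand raises \(\pi\) by at least \(p-b>0\). Hence \(\partial_\rho F(p,\rho,y^*)>0\) for \(0<\rho<1\). The equation \(F(p,\rho,y^*)=\gamma\) therefore has a real-analytic solution \(\rho=H(p,\gamma)\) near the graph of \(g_0\). Set \(r_u(p)=H(p,g_0(p)+u(p))\).

For finite \(\beta\), the chain rule gives a uniform \(L\). For \(\beta=\infty\), the functions \(g_0+u\) extend holomorphically to a fixed neighborhood of \(\mathcal P\), with uniformly bounded derivatives. On a smaller fixed neighborhood the functions \(r_u\) are holomorphic and uniformly bounded. Cauchy's estimates then give \(L\).

As \(\bar\varepsilon\to0\), the functions \(r_u\), \(r_u'\) and \(G\) converge uniformly to those of the base instance. This gives monotonicity, the bounds on \(r_u\), and condition (ii). On a fixed interval around \(\bar p_0\), the functions \(g_0+u\) are uniformly strongly concave. Outside that interval, and at all other inventory levels, the loss is bounded below by a positive constant. This gives condition (iii). ∎

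Shrinking \(\bar\varepsilon\) puts every \(r_u\) in the prescribed neighborhood of \(r_0\). It suffices to prove the two terms of the lower bound separately.

**The term \(\sqrt T\).** We use the uninformative-price argument of Broder and Rusmevichientong (2012). Compare \(u=0\) with \(u(p)=\Delta(p-\bar p_0)\), where \(\Delta=\bar\varepsilon T^{-1/4}\). The second optimal price \(\tilde p\) solves \(g_0'(\tilde p)=-\Delta\), so \(|\tilde p-\bar p_0|\ge c\Delta\).

Let \(R_0\) be the regret under \(u=0\). By Lemma 2 and (1), the Kullback–Leibler divergence between the two laws of the history satisfies

\[
\mathrm{KL}\le C\Delta^2\sum_t\mathbb E_0(p_t-\bar p_0)^2\le C\Delta^2R_0 .
\]

Thus either \(R_0\ge\sqrt T\) or \(\mathrm{KL}\le C\). In the second case, let \(E\) be the event that at least half of the prices \(p_t\) are nearer to \(\tilde p\) than to \(\bar p_0\). The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives \(\mathbb P_0(E)+\mathbb P_1(E^c)\ge e^{-\mathrm{KL}}/2\). By (1), one of the two regrets is then at least \(cT\Delta^2\ge c\sqrt T\).

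For the other term we need a limit on cancellation.

**Lemma 3.** *Let \(\omega\) be a monic polynomial of degree \(s\ge1\) with real roots, at distances \(d_1\le\dots\le d_s\) from \(p\). If all zeros of \(\omega\) and \(\omega'\) are at distance at least \(\epsilon>0\) from \(p\), then*

\[
|\omega'(p)|\ge\frac{\epsilon}{4d_1}\,d_2\cdots d_s .
\]

*Proof.* On \((p-\epsilon,p+\epsilon)\), the function \(f=\omega'/\omega\) has no pole and no zero. Its derivative is \(-\sum_i(\,\cdot-z_i)^{-2}\), where \(z_i\) are the roots. Since \(\epsilon\le d_1\), this is at most \(-1/(4d_1^2)\). Hence \(|f(p)|\ge\epsilon/(4d_1^2)\). Multiply by \(|\omega(p)|=d_1\cdots d_s\). ∎

**The prior.** To describe \(u\), shift the price axis so that \(\mathcal P=[0,1]\). Let \(u=\sum_\iota\xi_\iota\varphi_\iota\), with independent standard normal coefficients \(\xi_\iota\) and the following functions \(\varphi_\iota\).

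For \(\beta=\infty\), take \(\varphi_j(p)=\lambda(p/4)^j\), \(j\ge0\). On the complex disk of radius 2 we have \(|u|\le\lambda\sum_j2^{-j}|\xi_j|\). By Cauchy's estimates, this quantity also bounds \(|u^{(j)}|/j!\) on \([0,1]\).

For finite \(\beta\), fix a smooth \(\psi\) that equals 1 on \([-1,1]\) and vanishes outside \([-2,2]\). Take

\[
\varphi_{k,i,j}(p)=\lambda(k+1)^{-2}\,2^{-k\beta}\,\psi(2^kp-i)\,(2^kp-i)^j,
\]

for \(k\ge0\), \(0\le i\le2^k\) and \(0\le j\le\ell\). The supports at level \(k\) have bounded overlap. The sum at that level thus has Hölder norm of order \(\beta\) at most \(C\lambda(k+1)^{-2}\max_{i,j}|\xi_{k,i,j}|\). Its expectation is at most \(C\lambda(k+1)^{-3/2}\), which is summable.

In both cases, Markov's inequality lets us fix \(\lambda>0\) with \(\mathbb P(u\in\mathcal U)\ge3/4\). For \(v=\sum a_\iota\varphi_\iota\), write \(\|v\|\) for the Euclidean norm of the given coefficients. The same estimates show that \(|v''|\le C\|v\|\).

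**What the policy can know.** Let \(q_1,\dots,q_{m+1}\) be its successive prices, repeating the last if it makes fewer than \(m\) changes. Let \(W\) collect its random seed, all arrivals, and independent uniform variables that determine the purchases. Then \(W\) is independent of \(u\). To define the process also for \(u\notin\mathcal U\), clip \(u(p)\) to \([-\bar\varepsilon,\bar\varepsilon]\) before computing \(r_u(p)\).

Everything that happens before the \(n\)th price change is determined by \(W\) and \(u(q_1),\dots,u(q_n)\). So, whatever the change times, \(q_{n+1}\) is measurable with respect to

\[
\mathcal F_n=\sigma\bigl(W,u(q_1),\dots,u(q_n)\bigr).
\]

Each \(u(q_i)\) is a linear functional of the Gaussian coefficients, chosen using earlier observations. Condition on these one at a time. Given \(\mathcal F_n\), the coefficients are then Gaussian, and their covariance is the orthogonal projection onto the common kernel of the observed functionals. For an \(\mathcal F_n\)-measurable point \(z\), the variable \(g'(z)\) is therefore conditionally normal with standard deviation

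\[
\sigma_n(z)=\sup\bigl\{|v'(z)|:\ \|v\|\le1,\ v(q_1)=\dots=v(q_n)=0\bigr\}.
\]

Each function \(\sigma_n\) is \(C\)-Lipschitz. Also \(\sigma_0\ge c\), because one of the \(\varphi_\iota\) is a nonzero multiple of \(p\) on \([0,1]\).

For a nonempty \(X\subseteq\{1,\dots,n+1\}\), put \(\omega_X(p)=\prod_{i\in X}(p-q_i)\). Let \(\mathcal Z_n\) consist of the zeros of all these \(\omega_X\) and \(\omega_X'\). It is an \(\mathcal F_n\)-measurable subset of \(\mathcal P\) with at most \(4^{n+1}\) points.

Let \(\gamma_n=8^{-n}/32\). For each \(z\in\mathcal Z_n\), the conditional probability that \(|g'(z)|<\gamma_n\sigma_n(z)\) is at most \(\gamma_n\). Since \(\sum_n4^{n+1}\gamma_n=1/4\), with probability at least \(1/2\) we have \(u\in\mathcal U\) and

\[
|g'(z)|\ge\gamma_n\sigma_n(z)\qquad\text{for all }0\le n\le m,\ z\in\mathcal Z_n .
\]

The rest of the argument is pathwise on this event. We have \(|g'(z)|\le C|z-p^*|\) and \(\sigma_n(z)\ge\sigma_n(p^*)-C|z-p^*|\). Hence, for a fixed \(c_1>0\),

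\[
|z-p^*|\ge\epsilon_n:=c_1\gamma_n\sigma_n(p^*)\qquad(z\in\mathcal Z_n). \tag{17}
\]

Put \(B_n=\log(1/\epsilon_n)\). Then \(B_n\ge0\) and \(B_0\le C\).

**The effect of one more price.** Let \(n<m\), and suppose inductively that \(\epsilon_n>0\). Let \(d_1\le\dots\le d_{n+1}\) be the distances of \(q_1,\dots,q_{n+1}\) from \(p^*\), and set \(d_j=1\) for \(j>n+1\). All are at least \(\epsilon_n\). We claim that

\[
\sigma_{n+1}(p^*)\ge e^{-C(n+1)}(1+B_n)^{-2}\,\frac{\epsilon_n}{d_1}\prod_{j\ge2}d_j^{\theta_j}. \tag{18}
\]

For \(\beta=\infty\), use \(v=\omega_{\{1,\dots,n+1\}}\). It has \(\|v\|\le8^{n+1}/\lambda\), and Lemma 3 applies by (17).

For finite \(\beta\), let \(X\) index the \(\min\{\ell,n+1\}\) prices nearest to \(p^*\). Choose \(k\) with \(d_{\ell+1}/6<2^{-k}\le d_{\ell+1}/3\), and let \(i\) be an integer nearest to \(2^kp^*\). Use

\[
v(p)=2^{-k\beta}\,\psi(2^kp-i)\,2^{k|X|}\,\omega_X(p).
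\]

This function vanishes at the prices indexed by \(X\). It vanishes at the others because its support lies within \(\frac56d_{\ell+1}\) of \(p^*\).

As a polynomial in \(2^kp-i\), the factor \(2^{k|X|}\omega_X\) is monic, of degree at most \(\ell\), with roots in \([-7,7]\). Thus \(\|v\|\le C(k+1)^2\le C(1+B_n)^2\). Finally,

\[
|v'(p^*)|=2^{-k(\beta-|X|)}|\omega_X'(p^*)|\ge c\,d_{\ell+1}^\alpha\,|\omega_X'(p^*)|,
\]

because either \(|X|=\ell\) or \(d_{\ell+1}=1\). Lemma 3 now proves (18).

**The potential.** Let \(t_1^{(n)}\ge t_2^{(n)}\ge\cdots\) be the numbers \(\log(1/|q_i-p^*|)\), \(i\le n\), in decreasing order, followed by zeros. Taking logarithms in (18) gives

\[
B_{n+1}\le B_n-t_1^{(n+1)}+\sum_{j\ge2}\theta_jt_j^{(n+1)}+E_n,
\]

where \(E_n=C(n+1)+2\log(1+B_n)\). By (17), and because only one price has been added,

\[
t_1^{(n+1)}\le B_n,\qquad t_j^{(n+1)}\le t_{j-1}^{(n)}\quad(j\ge2).
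\]

Define \(\kappa_j=\sum_{i>j}\theta_i\tau^{j-i}\). Then \(\kappa_1=\tau\) by (2), and \(\theta_j+\kappa_j=\tau\kappa_{j-1}\) for \(j\ge2\). The potential \(\Phi_n=B_n+\sum_{j\ge1}\kappa_jt_j^{(n)}\) therefore satisfies

\[
\begin{aligned}
\Phi_{n+1}&\le B_n+(\tau-1)t_1^{(n+1)}+\tau\sum_{j\ge2}\kappa_{j-1}t_j^{(n+1)}+E_n\\
&\le\tau\Phi_n+C(n+1)+2\log(1+\Phi_n).
\end{aligned}
\]

The crude consequence \(\Phi_{n+1}\le(\tau+2)\Phi_n+C(n+1)\) shows that \(\log(1+\Phi_n)\le C(n+1)\). Substituting back gives \(\Phi_{n+1}\le\tau\Phi_n+C(n+1)\). Since \(\tau>1\), we conclude that \(B_m\le\Phi_m\le C\tau^m\).

By (17), every price the policy ever charges is at distance at least \(e^{-C\tau^m}\) from \(p^*\). This holds on an event of probability at least \(1/2\), on which \(u\in\mathcal U\). By (1), some \(u\in\mathcal U\) has regret at least \(\frac\mu2Te^{-2C\tau^m}\). ∎

### A.4. Proof of Theorem 3

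**Upper bound.** Take \(K\) large. By Hoeffding's inequality, with probability at least \(1-1/T\), every estimate in every round \(i\) has error at most \(\mu4^{-i}/16\). If \(|v_i-p^*|\le2^{-i}\), some grid price in round \(i\) loses at most \(\mu4^{-i}/16\). The winner then loses at most \(3\mu4^{-i}/16\). By (1), \(|v_{i+1}-p^*|\le2^{-i-1}\), and round 0 selects \(\hat y=y^*\).

Excess inventory costs \(O(1)\), as in Section A.2. Without the limit \(m\), the regret is thus at most

\[
C\sum_{i\ge0}4^{-i}\min\{T,16^i\log T\}\le C\sqrt{T\log T}.
\]

Stage \(m+1\) lies in round \(\lfloor m/(K+1)\rfloor\), so prolonging it adds at most \(CTe^{-cm}+O(1)\).

**Lower bound.** Lemma 2 and the proof of the term \(\sqrt T\) apply to \(\beta=2\). For the other term we use a standard nested-interval adversary, starting from the instance (15). There \(g_0''=-\Lambda\) for a constant \(\Lambda>0\).

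Fix a smooth \(\chi\), supported in \([-1,1]\), with \(\chi(s)=s\) on \([-1/2,1/2]\). Let \(0<\lambda\le\Lambda/4\), and put \(\delta_n=\frac14(\lambda/(2\Lambda))^n\). Start with \(u_0=0\). Suppose that \(u_n\) is affine on \(I_n=[\bar p_n-\delta_n,\bar p_n+\delta_n]\), and that \(\bar p_n\) is a stationary point of \(g_0+u_n\). Choose a sign and set

\[
u_{n+1}(p)=u_n(p)\pm\lambda\delta_n^2\,\chi\bigl((p-\bar p_n)/\delta_n\bigr),\qquad \bar p_{n+1}=\bar p_n\pm\lambda\delta_n/\Lambda .
\]

The two possible intervals \(I_{n+1}\) are disjoint and lie in the middle half of \(I_n\). On that middle half \(u_{n+1}\) is affine, and \(\bar p_{n+1}\) is stationary.

At any point, at most one of the successive perturbations has nonzero second derivative. For small \(\lambda\), every \(u_n\) therefore belongs to \(\mathcal U\), and \(g_0+u_n\) is concave with maximizer \(\bar p_n\).

Let \(u=u_{m+1}\), and fix the randomness \(W\) of Section A.3. If \(q_1,\dots,q_n\notin I_n\), then later signs do not affect \(u\) at these prices. Hence the first \(n\) signs determine \(q_{n+1}\), and at least one choice of the next sign has \(q_{n+1}\notin I_{n+1}\). With uniformly random signs, all \(m+1\) prices thus miss \(I_{m+1}\) with probability at least \(2^{-m-1}\). Some instance has regret at least

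\[
\mu T\,2^{-m-1}\delta_{m+1}^2\ge cTe^{-Cm}. \qquad ∎
\]

### A.5. Proof of Theorem 4

The expected profit is again a polynomial in \((p,r(p))\). For \(y\le y_t\), the value \(\pi(p_t,y,S_t)\) can be computed from \(\min\{S_t,y_t\}\). Both algorithms estimate profits only at such levels, so their analysis is unchanged.

The lower bounds used \(b<p^l\) in two places. The first was to obtain \(\partial_\rho F(p,\rho,y^*)>0\). Here a regular instance has \(y^*\ge1\), since \(G(\cdot,0)\) is constant. Thus \(\pi(p,y^*,S)\) is nondecreasing in \(S\) and increases strictly from \(S=0\) to \(S=1\). Formula (16) gives the required positivity.

The second was to construct a regular instance. Take (15) with \(k_0=h\), \(h<a<p^l+h\) and \(a'\) small. Then \(0<r_0<1\) and \(r_0'<0\). The unique optimal level is \(\max\{y^l,1\}\), and its profit is a strictly concave parabola. The remaining arguments are unchanged. ∎
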